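# A sharp logarithmic lower bound for spatial function-on-function quantile regression with nearly low-rank predictor effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the spillover surface in the spatial function-on-function quantile regression model of Fidan, Beyaztas and Bandyopadhyay (2026) can be estimated when the spline dimension is not held fixed. We consider independent Gaussian predictors whose effect has finite rank, or is infinitely smooth with rapidly and regularly decaying singular values. There are three results. First, for a surface drawn from a tensor-product Gaussian law and spatial moving-average errors, we give a logarithmic lower bound, with an explicit constant, on the error of every estimator. It holds at the median, and at every quantile level if the rows of the weight matrix have equal norms. For an effect of rank $p$, the bound is a power of $\log\log n/(p\log n)$. Second, a penalized two-stage estimator attains the bound, including its constant. This requires known predictor scores with rapidly decaying effects, mean-independent errors with bounded spatial covariance, and a network condition satisfied by regular lattices. In this setting, one scalar covariate suffices to recover the whole surface. Third, for every fixed stable surface with polynomially decaying singular values and under mean-independent errors, we find an explicit polylogarithmic spline dimension beyond which all predictor-based instruments are asymptotically irrelevant in some direction.

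## 1 Introduction

Spatial models for curves describe the influence of neighboring sites through a bivariate spillover surface $\rho$. Our motivating example is the spatial function-on-function quantile regression (SFoF-QR) model of Fidan, Beyaztas and Bandyopadhyay (2026), hereafter FBB. They instrument the spatially lagged response by $\mathcal X$, $W\mathcal X$ and $W^2\mathcal X$, and obtain $\sqrt n$-normality around a pseudo-true surface in a fixed spline space. They leave growing dimensions open.

Their simulations suggest that the true surface is much harder to recover. With Gaussian errors, moderate dependence and $n=100,250,500$, the percentage error for the regression surface falls through $0.130$, $0.100$, $0.083$. For the spillover surface it is $7.844$, $7.538$, $7.650$. We ask how much more knots, more instruments or another estimator could achieve.

The use of lagged covariates as instruments follows Kelejian and Prucha (1998). The closest work to ours is that of Hoshino (2024), who lets the basis dimension grow in a functional spatial autoregression with scalar covariates. His upper bounds involve the smallest first-stage eigenvalue, which is left unspecified, and his Remark 3.2 points out that high-order lags make the problem ill-posed. In nonparametric instrumental regression, optimal rates are likewise derived from an assumed degree of ill-posedness (Chen and Reiss, 2011). Here that degree has to be computed, because the first stage is generated by powers of the unknown operator. The lower bounds of Hayes and Levin (2024) concern scalar peer effects and arise from growing neighborhoods. Ours already apply on a ring.

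The first stage is also a controllability problem. Controllability Gramians are often exponentially ill-conditioned (Mullhaupt and Riedel, 2004; Olshevsky, 2016), and some finite-dimensional systems need exponentially many observations to be learned (Tsiamis and Pappas, 2021). In the other direction, Chen et al. (2025) bound from below the least singular value of a Krylov matrix with a symmetric generator and a Gaussian start. These results do not give matching error bounds for an infinite-dimensional operator. To our knowledge, no such bounds were available for the spillover surface.

We make three contributions, under the assumptions stated in Sections 2 and 3.

1. We prove a logarithmic lower bound with an explicit constant. It concerns typical surfaces under a Gaussian law, so it is not caused by exceptional unidentified surfaces such as $\rho=0$.
2. We attain that constant under mean-independent errors and conditions on the scores and the network.
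3. We bound the usable spline dimension at every stable surface with polynomially decaying singular values.

Section 2 sets out the model. Section 3 gives the estimator and the theorems. Section 4 applies the dimension bound to the simulation design of FBB, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Model and notation

Curves belong to $L^2=L^2[0,1]$ and are fully observed. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $s_k(\cdot)$ for singular values. Let $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$, and define $D\phi_j=\phi_j/j$. The constants $c,C>0$ may change from line to line.

Fix $\tau\in(0,1)$, and let $\widetilde{\mathcal Y}_i=\sum_jw_{ij}\mathcal Y_j$ for a known $n\times n$ matrix $W$. The structural SFoF-QR model is

$$
\mathcal Y_i(t)=\beta_0(t)+\int_0^1\widetilde{\mathcal Y}_i(u)\rho(t,u)\,du+\int_0^1\mathcal X_i(s)\beta(t,s)\,ds+e_i(t),\qquad
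\Pr\{e_i(t)\le0\mid\mathcal X\}=\tau. \tag{1}
$$

The intercept $\beta_0$ is unknown. Since we condition on all predictor curves, every function of them is a valid instrument. The surface $\rho$, the continuous surface $\beta$ and the law of $\mathcal X_i$ do not depend on $n$.

Let $R$ be the integral operator with kernel $\rho$, so that $\|R\|_2$ equals the $L^2$ norm $\|\rho\|_2$. In terms of the standardized principal component scores $\xi_{il}$ of $\mathcal X_i$, write

$$
\int_0^1\mathcal X_i(s)\beta(\cdot,s)\,ds=\sum_l\xi_{il}g_l,\qquad \xi_l=(\xi_{1l},\dots,\xi_{nl})^\top .
$$

Let $G$ be the operator with columns $g_l$. Its singular values $\sigma_l$ define the information function

$$
I(x)=\frac12\sum_l\log(1+x\sigma_l^2).
$$

**Assumption 1.**

- (i) $W$ is nonnegative, with zero diagonal and unit row sums. For a constant $\omega$, $\|W\|\le\omega$ and $\omega\|R\|<1$.
- (ii) The $\mathcal X_i$ are i.i.d. centered Gaussian curves, $G\ne0$, and $I(x^2)\le C_0I(x)$ for $x\ge2$.
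- (iii) $\mathrm E(e_i\mid\mathcal X)=\mu$ for a nonrandom curve $\mu$. For all $(c_i)\in\mathbb R^n$, $\mathrm E\{\|\sum_ic_i(e_i-\mu)\|^2\mid\mathcal X\}\le C\sum_ic_i^2$.

Part (ii) defines what we call a nearly low-rank effect. It holds if $G$ has finite rank, and also if $\log(1/\sigma_l)\asymp l^\gamma(\log l)^{\gamma'}$ with $\gamma>0$. Under Assumption 1,

$$
\mathrm E(\mathcal Y\mid\mathcal X)=\mathrm E\mathcal Y+\mathcal M_R,\qquad
\mathcal M_R=\sum_{h\ge0}\sum_l(W^h\xi_l)\otimes R^hg_l, \tag{2}
$$

and $\mathrm E\mathcal Y_i$ is the same at all sites. Thus the instruments see $R$ through the Krylov vectors $R^hg_l$. For an exponent $\theta>0$ describing the decay of $s_k(R)$, put

$$
K_n=\frac{I(n)}{\theta\log I(n)}. \tag{3}
$$

## 3 Parameter estimation

We first describe the estimator. We then state the lower bound and its attainment, and finally the bound on the spline dimension.

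### 3.1 Two-stage estimation with growing lag depth

Let $M=\mathbb I-\mathbf 1\mathbf 1^\top/n$. Give $n\times n$ matrices the inner product $\langle S,S'\rangle_n=\operatorname{tr}(S^\top S')/n$ and the corresponding norm $\|\cdot\|_n$. Set

$$
H=\lceil\log^2n\rceil,\qquad J=\lceil e^{\sqrt{\log n}}\rceil,\qquad\lambda=J^2/n .
$$

Orthonormalize $M,MW,\dots,MW^H$ to obtain $O_0,\dots,O_H$, with $O_j=0$ for a linearly dependent term. For $1\le j\le H$ and the available scores $l\le J$, the first stage computes the curves

$$
\widehat\Theta_{jl}=\frac1n\sum_i(O_j\xi_l)_i\,\widetilde{\mathcal Y}_i,\qquad
\widehat\Xi_{jl}=\frac1n\sum_i(O_j\xi_l)_i\,\mathcal Y_i .
$$

For a penalty order $b$, the second stage is

$$
\widehat R=\arg\min_S\Big\{\sum_{j,l}\|\widehat\Xi_{jl}-S\widehat\Theta_{jl}\|^2+\lambda\|SD^{-b}\|_2^2\Big\}. \tag{4}
$$

The last term penalizes roughness of order $b$ in the $u$-direction. We write $\widehat\rho$ for the kernel of $\widehat R$.

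### 3.2 The exact asymptotic error

For $a>3/2$, $b>1$ and $\varsigma>0$, consider

$$
\rho(t,u)=\varsigma\sum_{j,k\ge1}j^{-a}k^{-b}\gamma_{jk}\phi_j(t)\phi_k(u),\qquad\gamma_{jk}\ \text{i.i.d. }N(0,1). \tag{5}
$$

This surface is continuous and has Sobolev smoothness of every order below $\min(a,b)-1/2$. Let $\Pi$ be its law conditioned on the event $\omega\|R\|<1$, which has positive probability.

Take $\theta=a+b-1/2$ in (3). With $\chi=\pi/(2a+2b)$ and $\zeta$ the Riemann zeta function, define

$$
r_n=\varsigma^2\zeta(2a)\,c_{a,b}\,K_n^{1-2b},\qquad
c_{a,b}=\frac{\chi}{\sin\{(2b-1)\chi\}}\Big(\frac{\chi}{\sin\chi}\Big)^{2b-1}. \tag{6}
$$

**Assumption 2.** The surface $\rho$ is drawn from $\Pi$, independently of $\mathcal X$. Assumption 1 holds given $\rho$, with constants not depending on $\rho$. Either $G$ has finite rank or $\beta\in C^\infty([0,1]^2)$.

The lower bound uses the following errors. Let $U_i$ be independent Brownian motions with standard normal starting values, independent of $(\rho,\mathcal X)$, and set

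$$
\beta_0+e_i=U_i-\sum_jw_{ij}RU_j,\qquad\text{so that}\qquad\mathcal Y=\mathcal M_R+U. \tag{7}
$$

At each $t$, this moving average is centered Gaussian. Its variance is bounded above, is at least one, and depends on $i$ only through $\sum_jw_{ij}^2$. Suppose that $\tau=1/2$ or that these sums are equal. Taking $\beta_0(t)$ to be the common $\tau$-quantile then gives (1) and Assumption 1(iii). The error density is smooth, and its value at zero is bounded away from zero and infinity.

**Theorem 3.1.** *Let Assumption 2 hold with the errors (7). Suppose that $\tau=1/2$ or that the rows of $W$ have equal Euclidean norms. Then every estimator $\widetilde\rho_n$, even one that knows $\beta$, $\Pi$ and the law of $\mathcal X$, satisfies*

$$
\Pr\{\|\widetilde\rho_n-\rho\|_2^2\le(1-\varepsilon)r_n\}\longrightarrow0\qquad\text{for every }\varepsilon>0,
$$

*under the joint law of $\rho$ and the data.*

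**Assumption 3.**

- (i) The scores $\xi_{il}$ are available, and $\|g_l\|\le C\exp(-l^\gamma)$ for some $\gamma>0$.
- (ii) For each fixed $C$, $\|M\psi(W)\|_n\ge n^{-o(1)}$ uniformly over monic polynomials $\psi$ of degree at most $C\log n/\log\log n$.

Part (ii) is a quantitative form of the linear independence of the powers of $W$ used by Bramoullé, Djebbari and Fortin (2009). It holds whenever $W$ is irreducible and its positive entries are bounded below (Section S4).

**Theorem 3.2.** *Under Assumptions 2 and 3, the estimator (4) satisfies $\|\widehat\rho-\rho\|_2^2/r_n\to1$ in probability under the joint law of $\rho$ and the data.*

The estimator uses $b$, but not $a$, $\varsigma$ or $\beta$. An equally weighted ring or toroidal lattice meets the network conditions of both theorems at every $\tau$.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, every estimator satisfies*

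$$
\limsup_n r_n^{-1}\,\mathrm E_\rho\|\widetilde\rho_n-\rho\|_2^2\ge1\qquad\text{for }\Pi\text{-almost every }\rho .
$$

*If $G$ has rank $p$, then*

$$
r_n\sim\varsigma^2\zeta(2a)\,c_{a,b}\left\{\frac{(2a+2b-1)\log\log n}{p\log n}\right\}^{2b-1}.
$$

*If $\log(1/\sigma_l)\sim\gamma l$, then $K_n\sim(\log n)^2/(16\gamma\theta\log\log n)$.*

Asymptotically, therefore, doubling the rank is worth as much as squaring the sample size.

**Remark 3.1.** Theorem 3.2 includes the case of one scalar covariate, provided the lag depth grows as above. With $p$ scores and a fixed number $H$ of lags, the first stage has rank at most $pH$.

**Remark 3.2.** Theorem 3.1 is a lower bound for every error class containing (7), including the full model (1). It does not exclude faster rates under additional error assumptions that rule out (7). Theorem 3.2 relies on the mean restriction in Assumption 1(iii). We do not claim attainment under the quantile restriction alone, or by the check-loss estimator of FBB.

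### 3.3 The admissible spline dimension

The next result concerns a fixed surface. For $v\in L^2$, let

$$
\mathcal S_n(v)=\sum_{i=1}^n\operatorname{Var}\big[\mathrm E\{\langle v,\widetilde{\mathcal Y}_i\rangle\mid\mathcal X\}\big].
$$

This is the total variance of the lag score that the best possible instruments explain. A strong first stage has $\mathcal S_n(v)\asymp n$.

**Theorem 3.3.** *Let Assumption 1 hold, and suppose that $s_k(R)\le Ck^{-\theta}$ for some $\theta>0$.*

*(i) For each $\varepsilon>0$ there is $\delta>0$ with the following property. For large $n$, every subspace of $L^2$ of dimension at least $(1+\varepsilon)K_n$ contains a unit vector $v$ with $\mathcal S_n(v)\le n^{-\delta}$.*

*(ii) Suppose that $\beta_0=0$ and $e_i(t)=\epsilon_i$, where the $\epsilon_i$ are i.i.d. normal with unit variance and $\tau$-quantile zero, independent of $\mathcal X$. Fix $c_1>0$ with $\omega(\|R\|+c_1)<1$. Any subspaces of dimension at least $3K_n$ contain unit vectors $v_n$ such that the laws of the data under $\rho(t,u)$ and $\rho(t,u)+c_1v_n(u)$ have total variation distance tending to zero.*

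Part (ii) applies to any spline space of dimension at least $3K_n$, at every $\tau$. Even with independent errors of known law, the $L^2$ projection of $\rho$ on the tensor-product space then has no locally uniformly consistent estimator.

**Remark 3.3.** The threshold in part (i) is sharp. Under Assumptions 2 and 3, $s_k(R)=O(k^{-\theta})$ almost surely. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, $\mathcal S_n(v)\ge n^\delta\|v\|^2$ on some subspace of dimension at least $(1-\varepsilon)K_n$.

## 4 The Monte Carlo design of FBB

Theorem 3.3(i) applies to the predictors, weights and surfaces simulated by FBB at dependence levels $s_d=0.1$ and $0.5$, with any errors satisfying Assumption 1(iii). We check the three ingredients.

Their predictors have twenty Gaussian coefficients, so $G$ has rank $p\le20$.

Their weights are obtained by row-normalizing the symmetric array $(1+|i-j|)^{-1}$, $i\ne j$. The row sums of that array differ by at most a factor of two. Hence the column sums of $W$ are at most $2$, and $\|W\|\le\sqrt2$.

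Their surface $\rho(t,u)=s_d(1+ut)/(1+|u-t|)$ has $\|\rho\|_2\le s_d\sqrt{29/18}$, so $\sqrt2\|R\|<1$ for $s_d\le0.5$. It is continuous, and smooth on each side of the diagonal. Thus $R$ maps $L^2$ boundedly into the Sobolev space $\mathcal H^2$, and $s_k(R)=O(k^{-2})$.

It follows that every spline space of dimension at least $(5+\varepsilon)\log n/\log\log n$ contains a lag score for which all predictor-based instruments are asymptotically irrelevant. This is an asymptotic statement. It gives no verdict on their choice of ten basis functions at $n\le500$.

## 5 Conclusion

For nearly low-rank predictor effects, the fixed-dimensional $\sqrt n$ rate cannot be extended to the true spillover surface under the instrumental quantile restriction alone. In the setting of Theorem 3.1, no polynomial rate is possible, even at typical smooth surfaces. Under the additional conditions of Theorem 3.2, the best squared error is exactly (6) to first order.

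Two questions remain. One is attainment when the errors satisfy only a quantile restriction. The other is the exact error when $\sigma_l$ decays polynomially, a case that Assumption 1(ii) excludes.

---

# Supplementary material

Section S1 contains two auxiliary lemmas. Section S2 identifies the part of $R$ that can be seen at noise level $n^{-1/2}$. Sections S3–S5 prove the three theorems.

## S1 Auxiliary results

**Lemma S1.1.** *Under Assumption 1(ii), for $x\ge2$ and $0\le\delta\le1$,*

$$
c\log x\le I(x)\le C(\log x)^C,\qquad I(x^{1+\delta})\le(1+C_0\delta)I(x),\qquad
\sum_l\min(1,x\sigma_l^2)\le\frac{CI(x)}{\log x}.
$$

*Under Assumption 2, the singular values $\tilde\sigma_l\le\sigma_l$ of $D^bG$ satisfy $\sum_l\log_+(x^{1/2}\tilde\sigma_l)\sim I(x)$ as $x\to\infty$.*

*Proof.* The first two bounds follow from $\sigma_1>0$ and from iterating the doubling condition. The function $y\mapsto I(e^y)$ is convex, which gives the bound on $I(x^{1+\delta})$. Convexity also bounds its derivative:

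$$
\frac12\sum_l\frac{x\sigma_l^2}{1+x\sigma_l^2}\le\frac{I(x^2)-I(x)}{\log x}.
$$

This proves the last inequality. Since $0\le\log(1+z)-\log_+z\le\min(1,z)$, we obtain $\sum_l\log_+(x^{1/2}\sigma_l)\sim I(x)$.

By the bound on $I(x^{1+\delta})$, it remains to show that $\tilde\sigma_l\ge c_\varepsilon\sigma_l^{1+\varepsilon}$ for every $\varepsilon>0$. In finite rank this holds because $D^b$ is injective.

Otherwise $G$ is bounded into every Sobolev space $\mathcal H^r$. Let $m=\lceil b\rceil$. For $f\in C_c^\infty(0,1)$ we have $\|D^{-b}f\|\le C\|f\|_{\mathcal H^m}$. By duality, $\|f\|_{\mathcal H^{-m}}\le C\|D^bf\|$ on $L^2$. We use the interpolation inequality

$$
\|f\|\le C\|f\|_{\mathcal H^{-m}}^{r/(r+m)}\|f\|_{\mathcal H^r}^{m/(r+m)}
$$

(Lions and Magenes, 1972, Chapter 1, Section 12). It gives $\|D^bGz\|\ge c\|Gz\|^{1+m/r}$ for unit $z$. Apply the min–max principle and take $r$ large. ∎

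We use two standard bounds for arrays $\Gamma$ of independent standard normal variables (Davidson and Szarek, 2001; Halko, Martinsson and Tropp, 2011, Section 10). Each holds with probability at least $1-e^{-t^2/2}$:

$$
s_k(\Gamma)\ge\sqrt m-\sqrt k-t\qquad(\Gamma\text{ of size }m\times k,\ m\ge k), \tag{G1}
$$

$$
\|S\Gamma S'\|\le\|S\|_2\|S'\|+\|S\|\|S'\|_2+t\|S\|\|S'\|\qquad(S,S'\text{ fixed}). \tag{G2}
$$

Put $\alpha=a+b=\theta+1/2$. The norm bounds in the next lemma are of the type proved by Halko, Martinsson and Tropp (2011). The limit is a power-law instance of the residual-projection formula of Dereziński et al. (2020). We prove the version needed here.

**Lemma S1.2.** *Let $Q_k$ project onto the span of $k$ independent $N(0,D^{2\alpha})$ vectors. With probability tending to one,*

$$
\|(\mathbb I-Q_k)D^r\|\le Ck^{-r}\quad(r=b,\alpha),\qquad\|(\mathbb I-Q_k)D^\alpha\|_2\le Ck^{-\theta}.
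$$

*Moreover, $k^{2b-1}\|(\mathbb I-Q_k)D^b\|_2^2\to c_{a,b}$ in probability.*

*Proof.* Write the vectors as the columns of $D^\alpha\Gamma$. Let $x$ be a unit vector orthogonal to them, and split the coordinates after the first $\lfloor k/4\rfloor$. Then

$$
\Gamma_1^\top D_1^\alpha x_1=-\Gamma_2^\top D_2^\alpha x_2 .
$$

By (G1), the left side has norm at least $c\sqrt k\,\|D_1^\alpha x_1\|$. By (G2), the right side has norm at most $Ck^{1/2-\alpha}$. Hence $\|D^\alpha x\|\le Ck^{-\alpha}$, and Jensen's inequality gives $\|D^bx\|\le\|D^\alpha x\|^{b/\alpha}$. Summing $\|(\mathbb I-Q_k)D^\alpha\phi_j\|^2\le C\max(j,k)^{-2\alpha}$ over $j$ gives the Hilbert–Schmidt bound.

For the limit, let $\gamma_j\in\mathbb R^k$ be row $j$ of $\Gamma$. Put $S=\sum_jj^{-2\alpha}\gamma_j\gamma_j^\top$, and let $S_j$ be this sum without term $j$. The Sherman–Morrison formula gives

$$
(Q_k)_{jj}=\frac{u_j}{u_j+(j/k)^{2\alpha}},\qquad u_j=k^{-2\alpha}\gamma_j^\top S_j^{-1}\gamma_j .
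$$

Apply (G1) to the first two blocks of $4k$ rows. On an event $\Omega$ of probability tending to one, $S_j\succeq ck^{1-2\alpha}\mathbb I$ for every $j$.

Let $u=k^{-2\alpha}\operatorname{tr}S^{-1}$. Given $S_j$, the quadratic form $\gamma_j^\top S_j^{-1}\gamma_j$ has mean $\operatorname{tr}S_j^{-1}$ and variance $2\|S_j^{-1}\|_2^2$. Interlacing gives $|\operatorname{tr}S_j^{-1}-\operatorname{tr}S^{-1}|\le\|S_j^{-1}\|$. Therefore $\mathrm E(|u_j-u|\mathbf 1_\Omega)\le Ck^{-1/2}$, uniformly in $j$.

Consider the two sums

$$
\frac1k\sum_j(Q_k)_{jj}=1,\qquad
\frac1k\sum_j(j/k)^{-2b}\{1-(Q_k)_{jj}\}=k^{2b-1}\|(\mathbb I-Q_k)D^b\|_2^2 .
$$

In each, the terms with $j\le\varepsilon k$ contribute at most $C\varepsilon$; for the second sum this follows from the operator norm bound. In the remaining terms, $(Q_k)_{jj}$ is $(j/k)^{-2\alpha}$-Lipschitz in $u_j$. Replacing $u_j$ by $u$ there changes either sum by $O_p(k^{-1/2})$.

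Let $k\to\infty$ and then $\varepsilon\to0$. The first sum yields

$$
\int_0^\infty\frac{u\,dx}{u+x^{2\alpha}}=u^{1/(2\alpha)}\frac{\chi}{\sin\chi}\longrightarrow1 .
$$

The second then equals, up to $o_p(1)$,

$$
\int_0^\infty\frac{x^{2a}\,dx}{u+x^{2\alpha}}=u^{(1-2b)/(2\alpha)}\frac{\chi}{\sin\{(2b-1)\chi\}}\longrightarrow c_{a,b}.\qquad∎
$$

## S2 Sequential exposure of the spillover operator

In Sections S2–S4, $R=\varsigma D^a\Gamma D^b$ has the unconditioned law (5). As $\eta\downarrow0$, the events

$$
\mathcal E=\{\omega\|R\|\le1-\eta,\ \|D^{-1}R\|_2\le1/\eta\}
$$

exhaust the stability event up to a null set. It therefore suffices to work on $\mathcal E$ for a fixed $\eta$. We write "w.h.p." if the probability that $\mathcal E$ holds and the assertion fails tends to zero. Note that $\omega\ge1$.

Put $K=K_n$ and $\Lambda=K^\theta$. By Lemma S1.1, $\log K\asymp\log\log n$. For fixed $0<y\le3/2$, let $m(y)=\lfloor y\log n/(2\log\Lambda)\rfloor$. Then

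$$
\Lambda^{m(y)}=n^{y/2+o(1)},\qquad(C\log K)^{m(y)}=n^{o(1)}. \tag{S1}
$$

### S2.1 The exposed subspaces

On the range of $D^b$, define $B=RD^{-b}$ and $A=D^bB$. Thus $AD^b=D^bR$. Take a singular value decomposition $D^bG\upsilon_l=\tilde\sigma_lf_l$, and set

$$
F=\operatorname{span}\{f_l:\tilde\sigma_l\ge n^{-2}\},\qquad
F_m=\operatorname{span}\{f_l:\tilde\sigma_l\ge\max(n^{-2},\Lambda^{-m})\},
$$

$$
V_{-1}=\{0\},\qquad V_m=F_m+AV_{m-1}.
$$

The spaces $V_m$ increase and lie in the range of $D^b$. Let $P_m$ be the orthogonal projection onto $V_m$, and let $d_m=\dim V_m$. Lemma S1.1 gives

$$
N:=\dim F\le CK\log K/\log n=o(K).
$$

Construct an orthonormal sequence $q_1,q_2,\dots$ by extending a basis of $V_{m-1}$ to one of $V_m$, using Gram–Schmidt. Each $q_k$ is a function of $Bq_1,\dots,Bq_{k-1}$.

Orthogonal components of a standard Gaussian array are independent. By induction on $k$, the vectors $Bq_k$ are therefore i.i.d. $N(0,\varsigma^2D^{2a})$. Moreover, given the first $d_m$ of them, $R_m=BP_mD^b$ is known and

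$$
R-R_m\overset{d}{=}\varsigma D^a\Gamma'(\mathbb I-P_m)D^b, \tag{S2}
$$

with $\Gamma'$ an independent Gaussian array. This is the usual conditioning argument for adaptive matrix–vector queries; see Simchowitz, El Alaoui and Recht (2018).

The vectors $z_k=Aq_k$ are thus i.i.d. $N(0,\varsigma^2D^{2\alpha})$, and

$$
V_m=F_m+\operatorname{span}(z_1,\dots,z_{d_{m-1}}).
$$

Almost surely $d_m=\dim F_m+d_{m-1}$, so $d_m$ is deterministic. Summing this recursion and using Lemma S1.1,

$$
d_{m(y)}=\sum_l\frac{\log_+(\Lambda^{m(y)}\tilde\sigma_l)}{\log\Lambda}+O(N)\sim K\,\frac{I(n^y)}{I(n)}\asymp K .
$$

Fix a small $\delta\in(0,1/8)$ and put

$$
m_0=m(\delta),\qquad m_-=m(1-2\delta),\qquad m_+=m(1+3\delta).
$$

We abbreviate the subscripts $m_\pm$ to $\pm$. For large $n$, $|d_\pm/K-1|\le C\delta$, where $C$ does not depend on $\delta$.

**Lemma S2.1.** *With probability tending to one,*

$$
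\|(\mathbb I-P_\pm)D^b\|\le CK^{-b},\qquad\big|\|R-R_+\|_2^2/r_n-1\big|\le C\delta .
$$

*Proof.* The space $V_\pm$ is the span of $z_1,\dots,z_k$, for a deterministic $k=d_\pm-O(N)$, enlarged by at most $N$ dimensions. Lemma S1.2 gives the first bound. The enlargement changes the squared Hilbert–Schmidt norm in that lemma by at most $CNK^{-2b}=o(K^{1-2b})$. Hence

$$
\|(\mathbb I-P_+)D^b\|_2^2=\{c_{a,b}+o_p(1)\}\,d_+^{1-2b}.
$$

By (S2), the conditional mean of $\|R-R_+\|_2^2$ is $\varsigma^2\zeta(2a)$ times this quantity. The conditional variance is at most

$$
C\|(\mathbb I-P_+)D^b\|^2\,\|(\mathbb I-P_+)D^b\|_2^2=O_p(r_n^2/K).
$$

Chebyshev's inequality completes the proof. ∎

### S2.2 Two-sided Krylov bounds

**Lemma S2.2.** *W.h.p., for every $x\in L^2$,*

$$
\|P_-x\|\le n^{1/2-\delta+o(1)}\Big(\sum_{h\le m_-}\|(R^hG)^*D^bx\|^2\Big)^{1/2}, \tag{S3}
$$

*and*

$$
\sum_{h\ge0}\omega^h\|D^{-1}(R-R_+)R^hG\|_2\le n^{-1/2-\delta+o(1)}. \tag{S4}
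$$

*Proof.* Let $\bar h=\lceil\log n\log K\rceil$ and $V_*=V_{2\bar h}$, with projection $P_*$. Its dimension satisfies $d_*\le(2\bar h+1)N\le CK\log^2K$. Since $F_{\bar h}=F$, this space contains the vectors

$$
\kappa_{lh}=D^bR^hG\upsilon_l=\tilde\sigma_lA^hf_l,\qquad l\le N,\quad h\le\bar h .
$$

*Step 1: Gaussian estimates.* W.h.p.,

$$
\|D^{-1}BP_*\|_2\le K, \tag{S5}
$$

$$
\operatorname{dist}(Ax,F)\ge c\Lambda^{-1}\|x\|\qquad(x\in V_-), \tag{S6}
$$

$$
\operatorname{dist}(Ax,V_{m_0})\le C_\delta\Lambda^{-1}(\log K)\|x\|\qquad(x\in V_*). \tag{S7}
$$

The square of the left side of (S5) has mean $\varsigma^2\zeta(2a-2)d_*=o(K^2)$. This proves (S5), which also bounds $\|BP_*\|_2$ and $\|AP_*\|$ by $K$.

For (S6), let $k=d_-$ and let $P_F$ project onto $F$. The first $4k$ singular values of the deterministic operator $(\mathbb I-P_F)D^\alpha$ are at least $(4k+N)^{-\alpha}$. By rotation invariance and (G1), the least singular value of $(\mathbb I-P_F)[z_1,\dots,z_k]$ is at least $ck^{1/2-\alpha}\ge c\Lambda^{-1}$.

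For (S7), let $k=d_{m_0-1}\ge c_\delta K$. The space $V_{m_0}$ contains $z_1,\dots,z_k$, and the later $z_j$ are independent of these. By (G2) and Lemma S1.2,

$$
\|(\mathbb I-Q_k)[z_1,\dots,z_{d_*}]\|\le C(k^{-\theta}+d_*^{1/2}k^{-\alpha})\le C_\delta\Lambda^{-1}\log K .
$$

*Step 2: proof of (S3).* For $m\le m_-$, the vectors $\kappa_{lh}$ with $h\le m$ and $f_l\in F_{m-h}$ span $V_m$. Let $L_m$ be the least constant such that every $x\in V_m$ is a combination of them with coefficients of Euclidean norm at most $L_m\|x\|$.

Write $x=f+Ax'$, with $f\in F_m$ and $x'\in V_{m-1}$. By (S6) and (S5),

$$
\|x'\|\le C\Lambda\operatorname{dist}(x,F)\le C\Lambda\|x\|,\qquad
\|f\|\le\|x\|+K\|x'\|\le CK\Lambda\|x\| .
$$

The coefficients of $f$ have norm at most $\Lambda^m\|f\|$. Those of $Ax'$ are obtained from those of $x'$ by increasing $h$ by one. Consequently

$$
L_m\le C\Lambda L_{m-1}+CK\Lambda^{m+1},\qquad L_{-1}=0 .
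$$

Thus $L_m\le(m+1)K(C\Lambda)^{m+1}$, and (S1) gives $L_{m_-}\le n^{1/2-\delta+o(1)}$. For arbitrary $x\in L^2$, expand $P_-x$ in this way in $\|P_-x\|^2=\langle x,P_-x\rangle$. The Cauchy–Schwarz inequality gives (S3).

*Step 3: the main terms of (S4).* We have $AV_{m-1}\subset V_m$. Applying (S7) to $(\mathbb I-P_{m-1})x$ therefore gives

$$
\operatorname{dist}(Ax,V_m)\le C_\delta\Lambda^{-1}(\log K)\operatorname{dist}(x,V_{m-1}),\qquad x\in V_*,\quad m_0\le m\le m_+ . \tag{S8}
$$

Fix $l\le N$ and $h\le\bar h$. Let $m_l$ be the least $m\ge m_0$ with $f_l\in F_m$, and put $r=(m_+-m_l)_+$. If $m_l>m_0$ then $\tilde\sigma_l<\Lambda^{1-m_l}$, and otherwise $\tilde\sigma_l\le C$. In both cases,

$$
\Lambda^{-r}\tilde\sigma_l\le C\Lambda^{1+m_0-m_+}.
$$

For $j\ge1$ we have $\kappa_{lj}=\tilde\sigma_lD^bR^{j-1}Bf_l$. Hence $\omega^j\|\kappa_{lj}\|\le\omega K\tilde\sigma_l$ for all $j\ge0$.

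If $h<r$, then $\kappa_{lh}\in V_+$. If $h\ge r$, apply (S8) $r$ times. In either case (S1) gives

$$
\omega^h\operatorname{dist}(\kappa_{lh},V_+)\le(C_\delta\omega\log K)^{m_+}\,CK\Lambda^{1+m_0-m_+}=n^{-1/2-\delta+o(1)} .
$$

Now $(R-R_+)R^hG\upsilon_l=B(\mathbb I-P_+)\kappa_{lh}$, and $(\mathbb I-P_+)\kappa_{lh}\in V_*$. Apply (S5) and sum over the $n^{o(1)}$ pairs $(l,h)$. These terms satisfy the bound in (S4).

*Step 4: the remaining terms.* We have $\|D^{-1}(R-R_+)\|\le2K$. The terms with $h>\bar h$ thus contribute at most $CK(1-\eta)^{\bar h}\le n^{-1}$.

Let $G'$ be the restriction of $G$ to the closed span of $\{\upsilon_l:l>N\}$. Lemma S1.1 at $x=n^4$ gives $\|D^bG'\|_2^2\le n^{-4+o(1)}$. Also,

$$
\mathrm E\|D^{-1}RG'\|_2^2=\varsigma^2\zeta(2a-2)\|D^bG'\|_2^2 .
$$

Hence $\|D^{-1}RG'\|_2\le n^{-1}$ w.h.p. The contribution of $G'$ is at most $n^{-1}+K\|D^bG'\|_2$ for $h=0$. It is at most $CKn^{-1}$ for all $h\ge1$ together. ∎

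## S3 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* We show that replacing $R$ by $R_+$ leaves the law of the data asymptotically unchanged.

By Lemma S2.1, $\omega\|R_+\|\le1-\eta/2$ w.h.p. Define $\mathcal M_{R_+}$ by (2) when $\omega\|R_+\|<1$, and as zero otherwise. With $\Delta=\{W\otimes(R-R_+)\}\mathcal M_R$, the resolvent identity gives

$$
\mathcal M_R-\mathcal M_{R_+}=\Delta+(W\otimes R_+)(\mathbb I-W\otimes R_+)^{-1}\Delta .
$$

Let $D^{-1}$ act on each of the $n$ curves. By (S5), $\|D^{-1}R_+\|\le K$. Taking expectations over the scores and using (S4), we obtain w.h.p.

$$
\big\{\mathrm E_\xi\|D^{-1}(\mathcal M_R-\mathcal M_{R_+})\|^2\big\}^{1/2}
\le CK\sqrt n\sum_h\omega^{h+1}\|D^{-1}(R-R_+)R^hG\|_2\le n^{-\delta+o(1)} .
$$

The squared Cameron–Martin norm of $U_i$ is $f(0)^2+\int(f')^2\le C\|D^{-1}f\|^2$. The total variation distance between a Gaussian law and its shift is at most the Cameron–Martin norm of the shift. Hence, on $\mathcal E$, the joint laws of $(R,\mathcal X,\mathcal M_R+U)$ and $(R,\mathcal X,\mathcal M_{R_+}+U)$ differ by $o(1)$ in total variation.

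Under the second law, condition on $\mathcal X$, $U$ and $Bq_1,\dots,Bq_{d_+}$. The estimator and $R_+$ are then fixed, while $R-R_+$ is centered Gaussian by (S2). By Anderson's (1955) inequality, a centered Gaussian law gives no ball more mass than the centered ball of the same radius. Therefore

$$
\Pr\{\mathcal E,\ \|\widetilde\rho_n-\rho\|_2^2\le(1-\varepsilon)r_n\}
\le\Pr\{\|R-R_+\|_2^2\le(1-\varepsilon)r_n\}+o(1).
$$

For small enough $\delta$, the right side tends to zero by Lemma S2.1. ∎

*Proof of Corollary 3.1.* Given $\rho$, the probability in Theorem 3.1 tends to zero $\Pi$-almost surely along a subsequence. This bounds the limit superior below by $1-\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. The two formulas follow from $I(n)\sim(p/2)\log n$ and $I(n)\sim(\log n)^2/(8\gamma)$, respectively. ∎

## S4 Proof of Theorem 3.2

### S4.1 From spatial lags to Krylov vectors

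We recall some facts about Arnoldi polynomials. For a bounded operator $T$ and a vector $g$, let $\psi_k$ be the monic polynomial of degree $k$ that minimizes $\|\psi(T)g\|$. The vectors $\psi_k(T)g$ are orthogonal.

The polynomial $\psi_k$ is the characteristic polynomial of the compression of $T$ to $\operatorname{span}(g,\dots,T^{k-1}g)$. Its roots therefore have modulus at most $\|T\|$. If the Krylov space stops growing at dimension $k_0$, we take $\psi_k(z)=z^{k-k_0}\psi_{k_0}(z)$ for $k>k_0$.

The norm $\|\psi_k(T)g\|$ equals $\|g\|$ times the product of $k$ subdiagonal entries of $T$ in the orthonormalized Krylov basis. The arithmetic–geometric mean inequality gives

$$
\|\psi_k(T)g\|\le(\|T\|_2/\sqrt k)^k\|g\|, \tag{S9}
$$

as in the convergence theory of Krylov solvers (Moret, 1997).

Since $W\mathbf 1=\mathbf 1$, we have $MWM=MW$ and $\psi(MW)M=M\psi(W)$. We may thus take $T$ to be left multiplication by $MW$, with $g=M$. The absolute coefficients of $\psi_k$ then sum to at most $(1+\omega)^k$. Expand an arbitrary polynomial in the $\psi_k$ and use Assumption 3(ii). Writing $|\psi|_1$ for the sum of absolute coefficients, we obtain

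$$
|\psi|_1\le n^{o(1)}\|M\psi(W)\|_n\qquad\text{if }\deg\psi\le C\log n/\log\log n . \tag{S10}
$$

These facts also verify the sufficient condition stated after Assumption 3. If the positive weights are at least $w_0$, each site has at most $1/w_0$ out-neighbors. For $k=O(\log n/\log\log n)$, only $n^{o(1)}$ sites are within $k$ steps of it. Irreducibility then provides a site at directed distance exactly $k$. So every row of $\psi_k(W)$ has an entry of at least $w_0^k$, and

$$
\|M\psi_k(W)\|_n^2\ge w_0^{2k}-\|\psi_k(W)\|^2/n\ge w_0^{2k}-(2\omega)^{2k}/n=n^{-o(1)} .
$$

Let $\Theta$ be the operator with columns

$$
\Theta_{jl}=\sum_{h\ge0}\langle O_j,MW^{h+1}\rangle_n\,R^hg_l,\qquad1\le j\le H,\quad l\le J .
$$

**Lemma S4.1.** *On $\mathcal E$, uniformly over unit vectors $v$,*

$$
\sum_{h\le m_-}\|(R^hG)^*v\|^2\le n^{o(1)}(\|\Theta^*v\|^2+n^{-2}).
$$

*Proof.* Fix $l\le J$. Let

$$
\Phi(z)=\Phi(0)+\sum_{h\ge0}\langle v,R^hg_l\rangle z^{h+1},
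$$

where $\Phi(0)$ is chosen to make $M\Phi(W)$ orthogonal to $M$. The terms of degree above $H$ contribute at most $n^{-2}\|g_l\|$ to the norm of $M\Phi(W)$. Hence

$$
\|M\Phi(W)\|_n\le\Big(\sum_j\langle v,\Theta_{jl}\rangle^2\Big)^{1/2}+n^{-2}\|g_l\|=:t_l .
$$

Let $k=m_-+\lceil5\log n/\log\log n\rceil$, and let $\psi$ be the Arnoldi polynomial of degree $k$ for $(R,g_l)$. By (S9), $\|\psi(R)g_l\|\le n^{-2}\|g_l\|$ for large $n$. The reversed polynomial $\psi^\sharp(z)=z^k\psi(1/z)$ is a product of $k$ factors $1-\mu_iz$ with $|\mu_i|\le1$.

For $h\ge0$, the coefficient of $z^{k+1+h}$ in $\psi^\sharp\Phi$ is $\langle v,R^h\psi(R)g_l\rangle$. Let $\Phi_0$ be the part of $\psi^\sharp\Phi$ of degree at most $k$. Since $\omega|\mu_i|\le\omega\|R\|<1$, we have $\|\psi^\sharp(MW)\|\le2^k$. Consequently

$$
\|M\Phi_0(W)\|_n\le2^kt_l+C\omega^{k+1}n^{-2}\|g_l\|\le n^{o(1)}t_l .
$$

By (S10), $|\Phi_0|_1\le n^{o(1)}t_l$.

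Through degree $k$, the series $\Phi$ agrees with $\Phi_0/\psi^\sharp$, and the coefficients of $1/\psi^\sharp$ have modulus at most $4^k$. Therefore $|\langle v,R^hg_l\rangle|\le n^{o(1)}t_l$ for $h\le m_-$. Square and sum over $h$ and $l\le J$. The remaining scores are covered by $\sum_{l>J}\|g_l\|^2\le n^{-2}$, which follows from Assumption 3(i). ∎

Combining this lemma with (S3), we have w.h.p., for all $x$,

$$
\|P_-x\|\le n^{1/2-\delta+o(1)}(\|\Theta^*D^bx\|+n^{-1}\|x\|). \tag{S11}
$$

### S4.2 Sampling error

Let $\widehat\Theta$ and $\widehat\Xi$ be the operators with columns $\widehat\Theta_{jl}$ and $\widehat\Xi_{jl}$. For $j\ge1$, $\mathbf 1^\top O_j=0$ and $\langle O_j,M\rangle_n=0$. By (2), given $R$, we have $\mathrm E\widehat\Theta=\Theta$ and $\mathrm E\widehat\Xi=R\Theta$.

For fixed $j,l,h$, the variables $\xi_l^\top O_j^\top W^h\xi_{l'}$ are uncorrelated over $l'$. Each has variance at most $2\|O_j^\top W^h\|_2^2\le2n\omega^{2h}$. Summing over $h$ by Minkowski's inequality, the conditional mean (2) contributes $O(n^{-1/2})$ to the root mean squared error of each column.

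The reduced-form error is $\sum_h(W^h\otimes R^h)(e-\mu)$. On $\mathcal E$ it inherits the bound of Assumption 1(iii), again by Minkowski's inequality. Its mean squared contribution to a column is at most $Cn^{-2}\mathrm E\|O_j\xi_l\|^2\le C/n$. Thus

$$
\|\widehat\Theta-\Theta\|_2+\|\widehat\Xi-R\Theta\|_2=O_p\{(HJ/n)^{1/2}\}=O_p\{(\lambda H/J)^{1/2}\}. \tag{S12}
$$

The ratio $H/J$ is eventually smaller than every fixed negative power of $K$.

### S4.3 The penalized solution

Put $T=D^b\widehat\Theta$ and $S=\lambda(TT^*+\lambda)^{-1}$. The solution of (4) is

$$
\widehat R=\widehat\Xi\,T^*(TT^*+\lambda)^{-1}D^b .
$$

Write $\widehat\Xi=BP_+T+E$, where

$$
E=(\widehat\Xi-R\Theta)+(R-R_+)\Theta+R_+(\Theta-\widehat\Theta).
$$

Bessel's inequality gives $\sum_j\langle O_j,MW^{h+1}\rangle_n^2\le\omega^{2h+2}$. By (S4), $\|(R-R_+)\Theta\|_2\le n^{-1/2}$ w.h.p. Hence $\|E\|_2=O_p\{K(\lambda H/J)^{1/2}\}$. Since $\|T^*(TT^*+\lambda)^{-1}\|\le\lambda^{-1/2}$,

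$$
\|\widehat R-R_++BP_+SD^b\|_2=o_p(r_n^{1/2}). \tag{S13}
$$

Next, $\|S\|\le1$ and $\|T^*S\|\le\lambda^{1/2}/2$. By (S12), $\|\Theta^*D^bS\|\le\lambda^{1/2}=n^{-1/2+o(1)}$ w.h.p. Applying (S11) to $x=Sy$ gives

$$
\|SP_-\|=\|P_-S\|\le n^{-\delta+o(1)} .
$$

Decompose

$$
P_+S=(P_+-P_-)S(\mathbb I-P_-)+(P_+-P_-)SP_-+P_-S .
$$

By (S5),

$$
\|BP_+SD^b\|_2\le\|B(P_+-P_-)\|_2\,\|(\mathbb I-P_-)D^b\|+2Kn^{-\delta+o(1)} .
$$

The quantity $\|B(P_+-P_-)\|_2^2$ is a sum of at most $C\delta K$ i.i.d. variables with mean $\varsigma^2\zeta(2a)$. The law of large numbers and Lemma S2.1 give $\|BP_+SD^b\|_2^2\le C\delta r_n$ w.h.p.

Together with (S13) and Lemma S2.1, this shows that w.h.p.

$$
\big|r_n^{-1/2}\|\widehat R-R\|_2-1\big|\le C\delta^{1/2}.
$$

Neither $C$ nor the estimator depends on $\delta$. Letting $\delta\downarrow0$ proves Theorem 3.2. ∎

## S5 Proofs of Theorem 3.3 and Remark 3.3

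*Proof of Theorem 3.3(i).* Choose $\omega_1>\omega$ such that $T=\omega_1R$ has norm below one. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the Gramian

$$
\mathcal C=\sum_{h\ge0}T^hGG^*T^{*h}=GG^*+T\mathcal CT^* .
$$

By (2) and the Cauchy–Schwarz inequality,

$$
\mathcal S_n(v)=\sum_l\Big\|\sum_h\langle v,R^hg_l\rangle W^{h+1}\Big\|_2^2
\le n\sum_l\Big(\sum_h\omega^{h+1}|\langle v,R^hg_l\rangle|\Big)^2\le Cn\langle v,\mathcal Cv\rangle . \tag{S14}
$$

We use two standard inequalities. For positive trace-class operators,

$$
\det(\mathbb I+S+S')\le\det(\mathbb I+S)\det(\mathbb I+S').
$$

Horn's inequality (Simon, 2005, Chapter 1) states that $\sum_kf\{s_k(SS')\}\le\sum_kf\{s_k(S)s_k(S')\}$ when $f\ge0$ is increasing and $f(e^y)$ is convex. Apply the first to the equation for $\mathcal C$, and the second to $T\mathcal C^{1/2}$ with $f(s)=\log(1+xs^2)$. This gives

$$
\sum_k\log\frac{1+x\nu_k}{1+x\,s_k(T)^2\nu_k}\le2I(x),\qquad x>0. \tag{S15}
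$$

Every term on the left is nonnegative.

Suppose that $x\nu_m\ge m^{2\theta}$ for an integer $m$. For $k\le m$, the reciprocal of the fraction in (S15) is at most $(x\nu_k)^{-1}+s_k(T)^2\le Ck^{-2\theta}$. Hence

$$
2\theta\log m!-Cm\le2I(x). \tag{S16}
$$

Take $m=\lceil(1+\varepsilon)K_n\rceil$ and $x=n^{1+2\delta}$. The left side of (S16) is asymptotic to $2(1+\varepsilon)I(n)$. The right side is at most $2(1+2C_0\delta)I(n)$. For small $\delta$ this is a contradiction, so

$$
\nu_m<m^{2\theta}n^{-1-2\delta}=n^{-1-2\delta+o(1)} .
$$

Every subspace of dimension at least $m$ contains a unit vector with $\langle v,\mathcal Cv\rangle\le\nu_m$. Now apply (S14). ∎

*Proof of Theorem 3.3(ii).* Append the column $\phi_1$ to $G$. The new information function is at most $I(x)+\frac12\log(1+x)\le\{2+o(1)\}I(x)$. The preceding argument therefore applies with $m=\lceil3K_n\rceil$. It gives unit vectors $v_n$ for which

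$$
\Delta_n=\sum_{h,l}\langle v_n,R^hg_l\rangle W^{h+1}\xi_l,\qquad
A_n=\sum_h\langle v_n,R^h\phi_1\rangle W^{h+1}
$$

satisfy $\mathrm E\|\Delta_n\|^2\to0$ and $n\|A_n\|^2\to0$.

Under the perturbed surface, the data solve the unperturbed equation with $\epsilon$ replaced by $\epsilon'$, where $\epsilon_i'=\epsilon_i+c_1\langle v_n,\widetilde{\mathcal Y}_i\rangle$. Substituting the unperturbed reduced form gives

$$
\epsilon'=(\mathbb I-c_1A_n)^{-1}(\epsilon+c_1\Delta_n).
$$

Given $\mathcal X$, both $\epsilon$ and $\epsilon'$ are Gaussian, and $\epsilon$ has identity covariance. Their means differ by $O(\|\Delta_n\|+\sqrt n\|A_n\|)$. Their covariances differ by $O(\sqrt n\|A_n\|)$ in Frobenius norm. The conditional Kullback–Leibler divergence thus tends to zero in probability.

By Pinsker's inequality and bounded convergence, the laws of $(\mathcal X,\epsilon)$ and $(\mathcal X,\epsilon')$ differ by $o(1)$ in total variation. The data are the same function of these pairs under the two hypotheses, which proves the claim. ∎

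*Proof of Remark 3.3.* Deleting the first $k$ rows and columns of $\varsigma D^a\Gamma D^b$ changes it by an operator of rank at most $2k$. By (G2) with $t=\sqrt k$, the remainder has norm at most $Ck^{-\theta}$, except with probability $e^{-k/2}$. The Borel–Cantelli lemma gives $s_k(R)=O(k^{-\theta})$ almost surely.

For the second assertion, take $v=D^bx$ with $x\in V_-$. Bessel's inequality and the identity in (S14) give $\mathcal S_n(v)\ge n\|\Theta^*v\|^2$. By (S11), w.h.p. this is at least $n^{2\delta-o(1)}\|x\|^2\ge n^\delta\|v\|^2$. Finally, $\dim D^bV_-\ge(1-C\delta)K_n$. ∎
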